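\documentclass[11pt]{article}
\usepackage[margin=2.75cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Testing the completely depolarizing channel:\\
the exact non-adaptive cost and a logarithmic gain from adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many queries are needed to decide, with error probability $e^{-\ell}$,
whether a channel from dimension $d$ to dimension $m$ is completely depolarizing
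or $\eps$-far from it in diamond distance. We prove two results for coherent,
ancilla-assisted testers.
(i) The non-adaptive complexity is
$\Theta\big((d^2+d\ell+d^{5/3}m\,\ell^{1/6}+dm\sqrt\ell)/\eps^2\big)$,
with universal constants in all four parameters.
(ii) At constant error, adaptive testers need
$\Omega\big((d^2/\log d+d^{3/2}m/\sqrt{\log d})/\eps^2\big)$ queries, and
$O(m^2d^2/(\eps^2\log d))$ queries suffice.
For bounded output dimension the adaptive complexity is therefore
$\Theta(d^2/(\eps^2\log d))$, so adaptivity saves a factor of exactly
$\Theta(\log d)$.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

The completely depolarizing channel discards its input and prepares the maximally
mixed state. Certifying it is the channel version of uniformity testing and of
mixedness testing. The new feature is that a deviation can hide in a small,
unknown subspace of the inputs. A tester may search for that subspace with one
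large entangled probe, or it may let earlier outputs guide later inputs. This
raises the following question.

\begin{center}
\textit{What does certification cost when all queries are made in parallel,\\
and can adaptivity lower that cost?}
\end{center}

\begin{problem}\label{prob}
Let $d,m\ge2$, $0<\eps\le1/2$, $0<\delta\le1/3$ and $\ell:=\ln(1/\delta)$. Put
$\tau:=I_m/m$ and $\N(X):=\tr(X)\tau$. Given queries to a channel $\M$ with input
dimension $d$ and output dimension $m$, decide between
\[
 H_0:\ \M=\N\qquad\text{and}\qquad H_1:\ \|\M-\N\|_\diamond\ge\eps,
\]
with error probability at most $\delta$ under each hypothesis.
\end{problem}

\subsection{Results}

For constant $\delta$, Ghosh, Jackson and Datta \cite{GJD} proved lower bounds of
order $\max\{d^{3/2}m,d^2\}/\eps^2$ for non-adaptive testers and $dm/\eps^2$ for
adaptive testers. The upper bound they record is $O(d^2m/\eps^2)$.

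Theorems~\ref{thm:nalower} and~\ref{thm:naupper} close the non-adaptive gap at
every confidence level. The complexity is $\Theta(n_*)$, where
\begin{equation}\label{eq:nstar}
 n_*:=\frac{d^2+d\ell+d^{5/3}m\,\ell^{1/6}+dm\sqrt\ell}{\eps^2}.
\end{equation}
The authors of \cite{GJD} asked whether the crossover of their bounds at
$m\sim\sqrt d$ is real. By \eqref{eq:nstar} there is a crossover, but it lies at
$m\sim d^{1/3}$. The dependence on $\delta$ is also unusual: the third term grows
only as the sixth root of $\ln(1/\delta)$.

Theorem~\ref{thm:adlower} improves the adaptive lower bound by a factor
$\Omega(\sqrt{d/\log d})$ for every $m$. Theorem~\ref{thm:adupper} gives an adaptive
tester that matches it for bounded $m$. This tester beats every non-adaptive
tester whenever $m=o(\sqrt{\log d})$. In particular, the lower bound
$\Omega(d^2/\eps^2)$ of \cite{GJD} is false for adaptive testers.

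\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\hline
Access model & Previous \cite{GJD,FFGO,BOW} & This paper\\
\hline
Non-adaptive & $\Omega(d^2+d^{3/2}m)$, $O(d^2m)$ & $\Theta(d^2+d^{5/3}m)$\\
Adaptive, $m=O(1)$ & $\Omega(d)$, $O(d^2)$ & $\Theta(d^2/\log d)$\\
Adaptive, lower bound & $\Omega(dm)$ & $\Omega(d^2/\log d+d^{3/2}m/\sqrt{\log d})$\\
Adaptive, upper bound & $O(d^2m)$ & $O(\min\{m^2d^2/\log d,\ d^2+d^{5/3}m\})$\\
\hline
\end{tabular}
\caption{Number of queries, multiplied by $\eps^2$, for coherent ancilla-assisted
testers with $\delta=1/3$.}
\end{table}

The following picture explains \eqref{eq:nstar}. Suppose the deviation lives on
$r$ input dimensions. Scanning all $r$-dimensional subspaces costs about
$(dm\sqrt{dr+\ell}+d^2+d\ell)/\eps^2$ queries. A single test of the whole Choi
state costs about $(d/r)(dm\sqrt\ell+\ell)/\eps^2$. The terms involving $m$
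balance at $r=(d\ell)^{1/3}$, and our hard family has this rank.

The adaptive gain has a different origin. A rough estimate of the deviation lets
the tester shrink its input space by a constant factor while leaning towards the
hidden direction. This can be repeated $\Theta(\log d)$ times. The gains add
linearly, while each is proportional to the square root of the number of queries
spent on it.

As in \cite{GJD}, the lower bounds extend to a membership problem.

\begin{corollary}
For $\eps\le1/4$, Theorems~\ref{thm:nalower} and~\ref{thm:adlower} also hold for
deciding whether $\M$ is a replacement channel $X\mapsto\tr(X)\sigma$ or is
$\eps$-far from all of them.
\end{corollary}
\begin{proof}
Use the hard channels below with parameter $2\eps$. Each maps some input to
$\tau$. If it were at distance less than $\eps$ from $\tr(\cdot)\sigma$, then
$\|\sigma-\tau\|_1<\eps$, and its distance from $\N$ would be less than $2\eps$.
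\end{proof}

We do not determine the adaptive complexity for unbounded $m$. Our bounds there
differ by a factor $O(d^{1/6}\sqrt{\log d})$. We assume $\eps\le1/2$, whereas
\cite{GJD} allows $\eps\le1$. We make no claim about running time.

\subsection{Related Work}

\paragraph{State and Distribution Testing:}
Mixedness testing in dimension $k$ takes $\Theta(k/\eps^2)$ copies at constant
error \cite{OW15}, as does certification of a general state \cite{BOW}.
Classically, the optimal dependence on $\delta$ was found in \cite{DGPP}, and
Huber-type statistics were studied in \cite{GP}. Pairing a scan with a global
test is familiar from sparse submatrix detection \cite{BI}. Logarithmic savings
from repeatedly narrowing the search appear in distilled sensing \cite{HCN}.

\paragraph{Channel Testing:}
For incoherent non-adaptive testers, Problem~\ref{prob} takes
$\widetilde\Theta(d^2m^{3/2}/\eps^2)$ queries \cite{FFGO}. Nearly matching adaptive
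incoherent bounds are reported in \cite{Senge}. General targets were studied in
\cite{RASDG} and unitary targets in \cite{CWZ}. For channel tomography, parallel
queries attain the optimal order \cite{CO}, in contrast with our separation. The
closest work is \cite{GJD}. From it we take the hit-and-miss decomposition, the
truncation of the number of hits, and the simulation of hits by a store of output
states, which \cite{GJD} bases on \cite{DW}.

\paragraph{Techniques:}
We use highest weight vectors as in Keyl's estimator \cite{Keyl}, the Gaussian
comparison of Marcus and Pisier \cite{MP}, and the spectral form of the quantum OR
bound \cite{HLM}. Identity \eqref{eq:kerov} is a form of Kerov's formula for the
transition measure \cite{Kerov}. Lemma~\ref{lem:step} is a variant of the uniform
smoothness of Schatten norms \cite{BCL}. Bounding adaptive algorithms by tracking
their overlap with a planted vector is an idea from \cite{SER}.

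\section{Notation and Preliminaries}

\subsection{Operator and channel notation}

The input space is $A=\C^d$ and the output space is $B=\C^m$. Identity tensor
factors are often omitted. We write $\|\cdot\|$ for the operator norm and
$\|\cdot\|_p$ for Schatten norms. The letters $c,C$ denote positive universal
constants that may change between lines.

We write the unnormalized Choi matrix of $\M$ as $(I+H)/m$. Then $H\succeq-I$,
$\tr_BH=0$, and
\begin{equation}\label{eq:diamond}
 \|\M-\N\|_\diamond=\frac1m\max_\sigma\|\sqrt\sigma H\sqrt\sigma\|_1,
\end{equation}
where $\sigma$ ranges over states on $A$.

\subsection{Gaussian and Haar-random matrices}

A \emph{standard} matrix has independent standard complex Gaussian entries. There
is an integer $C_0$ with the following property \cite[Chapters 4 and 8]{Ver}. For
a standard $N\times r$ matrix $G$ with $r\le N$ and a fixed matrix $T$, each of
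\begin{equation}\label{eq:gauss}
 \|TG\|\le C_0\big(\|T\|_2+\sqrt r\,\|T\|\big),\qquad
 \|G^\dagger G/N-I\|\le C_0\sqrt{r/N}
\end{equation}
fails with probability at most $e^{-3r}$.

\begin{lemma}\label{lem:compare}
If $V$ is a Haar-random $N\times r$ isometry and $f$ is convex, then
$\E f(V)\le\E f(\sqrt{2/N}\,G)$.
\end{lemma}
\begin{proof}
Let $V$ be the polar factor of $G$. Then $\E[G\mid V]=\theta V$ with
$\theta=\E\tr|G|/r$. Since $\E\tr|G|^2=Nr$ and $\E\tr|G|^4=Nr(N+r)$, H\"older's
inequality gives $\theta\ge\sqrt{N/2}$. Jensen's inequality gives
$\E f(V)\le\E f(G/\theta)$. Finally, $t\mapsto\E f(tG)$ is convex and even.
\end{proof}

\subsection{Young diagrams}\label{sec:young}

On $(\C^k)^{\otimes N}$ the Jucys--Murphy operators
$\mathsf X_{t+1}=\sum_{s\le t}\mathrm{SWAP}_{s,t+1}$ commute. Measuring them is the
same as measuring, for every $t$, the Schur--Weyl label $\lambda^t$ of the first
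$t$ registers. The outcome $c_{t+1}$ is the content (column minus row) of the cell
$\lambda^{t+1}\setminus\lambda^t$ \cite{OV}.

For $\rho^{\otimes N}$ with spectrum $\alpha_1\ge\dots\ge\alpha_k$, the sequence
$(\lambda^t)$ has the law of the RSK shapes of the prefixes of a word with
i.i.d.\ letters of law $\alpha$. We use two results of O'Donnell and Wright.
\begin{itemize}
\item[(Y1)] If $\alpha$ majorizes $\alpha'$, the two diagrams $\lambda^N$ can be
coupled so that the first always dominates the second \cite[Theorem 1.11]{OW16}.
\item[(Y2)] $|\E\lambda_i^N-\alpha_iN|\le2\sqrt N$ for all $i$
\cite[Theorem 1.4]{OW17}.
\end{itemize}
For $M\ge k$ put
\begin{equation}\label{eq:Lambda}
 M_t:=M+t/k,\qquad f_t:=\frac{M+c_{t+1}}{M_t},\qquad \Lambda_t:=\prod_{s<t}f_s.
\end{equation}
Then $\Lambda_t$ is a positive function of $\lambda^t$. Because
$\tr_{t+1}\mathsf X_{t+1}=tI$, it is a martingale of mean one under the maximally
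mixed state.

\subsection{Access models}

We use the two models of \cite{GJD}.

\begin{definition}
A \emph{non-adaptive} tester prepares a state on $A^{\otimes n}\otimes R$, applies
$\M^{\otimes n}$, and measures all registers jointly. An \emph{adaptive} tester
makes its $n$ queries in sequence and applies arbitrary channels to the output and
its memory $R$ between them.
\end{definition}

The memory is unrestricted and includes any classical randomness. To
\emph{accept} is to answer $H_0$.

\section{Non-adaptive Coherent Lower Bound}

\begin{theorem}\label{thm:nalower}
Every non-adaptive tester for Problem~\ref{prob} makes $\Omega(n_*)$ queries.
\end{theorem}

After a constant number of parallel repetitions we may assume $\ell\ge20$.

\subsection{Hard family and validity checks}

Fix a rank $r$. Let $q:=\lfloor m/2\rfloor$ and $a:=\eps m/(2q)\le3\eps/2$.
Identify a subspace of $B$ with $\C^q\otimes\C^2$. Draw a Haar isometry
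$V:\C^r\to\C^d$ and an independent Haar unitary $U$ on $\C^r\otimes\C^q$. Set
\[
 Z:=U\otimes|1\rangle\langle0|+U^\dagger\otimes|0\rangle\langle1|,\qquad
 H:=a\,VZV^\dagger.
\]
We have $\tr_BH=0$ and $\|H\|\le1$, so $H$ defines a channel. Taking
$\sigma=VV^\dagger/r$ in \eqref{eq:diamond} shows that its distance from $\N$ is at
least $2qa/m=\eps$. Primes will denote an independent copy.

\subsection{Reduction to a second moment}

Call an event $\G$ concerning $V$ \emph{admissible} if it is invariant under left
multiplication of $V$ by diagonal unitaries.

\begin{lemma}\label{lem:second}
Suppose a non-adaptive $n$-query tester has error at most $\delta$. Then there is
a diagonal state $\rho$ on $A$, with nonincreasing entries, such that every
admissible $\G$ satisfies $2\delta\ge\Pr(\G)^2/(1+W)$. Here
\[
 W:=\E\Big[\one_\G(V)\one_\G(V')
 \exp\Big(n\tr(\sqrt\rho F)+\frac n2\|F\|_2^2\Big)\Big],\qquad
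 F:=\frac1m\tr_B(H\sqrt\rho H').
\]
\end{lemma}

\begin{proof}
The tester is described by $T_0,T_1\succeq0$ with $T_0+T_1=\Psi\otimes I$, for a
state $\Psi$ on $A^{\otimes n}$. It answers $H_i$ with probability
$m^{-n}\tr[T_i(I+H)^{\otimes n}]$. Let $\mathsf L:=\E(I+H)^{\otimes n}$. Since
$\mathsf L(I+\mathsf L)^{-1}$ lies below both $I$ and $\mathsf L$,
\begin{equation}\label{eq:err}
 2\delta\ge m^{-n}\tr(T_1+T_0\mathsf L)
 \ge\tr\big[(\Psi\otimes\tau^{\otimes n})\mathsf L(I+\mathsf L)^{-1}\big].
\end{equation}

The operator $\tr_{B^{\otimes n}}[\mathsf L(I+\mathsf L)^{-1}]$ commutes with
permutations and with the diagonal action of $U(d)$. It is therefore scalar on
each Schur--Weyl block. Let $\lambda$ be a block where it is smallest, and let
$k_1,k_2,\dots$ be the column lengths of $\lambda$. In \eqref{eq:err} we may
replace $\Psi$ by the normalized highest weight vector
$\varphi=\bigotimes_j(e_1\wedge\dots\wedge e_{k_j})$. For every matrix $X$,
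\[
 \langle\varphi|X^{\otimes n}|\varphi\rangle=\prod_j\det X_{[k_j]},
\]
where $X_{[k]}$ is the leading $k\times k$ block. Put
$\rho:=\operatorname{diag}(\lambda/n)$.

The function $x/(1+x)$ is operator monotone, so we may also replace $\mathsf L$ by
$\mathsf L_\G:=\E[\one_\G(I+H)^{\otimes n}]$. Write $\langle\cdot\rangle$ for
expectation in the state $|\varphi\rangle\langle\varphi|\otimes\tau^{\otimes n}$.
Then $\langle\mathsf L_\G\rangle=\Pr(\G)$, and Cauchy--Schwarz gives
$2\delta\ge\Pr(\G)^2/(1+\langle\mathsf L_\G^2\rangle)$. It remains to show that
$\langle\mathsf L_\G^2\rangle\le W$.

By admissibility, $\mathsf L_\G$ commutes with $D^{\otimes n}$ for every positive
diagonal matrix $D$. Conjugating the second factor of $\mathsf L_\G^2$ by
$D^{\otimes n}$ gives
\[
 \langle\mathsf L_\G^2\rangle
 =\E\Big[\one_\G(V)\one_\G(V')\prod_j\det(I+K)_{[k_j]}\Big],\qquad
 K=\frac1m\tr_B(HDH')D^{-1}.
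\]
Conjugating $K$ by $D^{-1/2}$ leaves its principal minors unchanged. The minors
involve only indices in the support of $\rho$, so we may let $D\to\sqrt\rho$. We
can thus take $K_{il}=(\rho_i\rho_l)^{-1/4}F_{il}$ on that support. Now
\[
 \sum_j\tr K_{[k_j]}=n\tr(\sqrt\rho F),\qquad
 \sum_j\|K_{[k_j]}\|_2^2=\sum_{i,l}\min(\lambda_i,\lambda_l)|K_{il}|^2
 \le n\|F\|_2^2.
\]
The first quantity is real. The inequality
$|\det(I+X)|\le\exp(\operatorname{Re}\tr X+\|X\|_2^2/2)$ completes the proof.
\end{proof}

\subsection{Truncation and overlap bounds}

Put $O:=V^\dagger\sqrt\rho\,V'$ and $w:=\|O\|_2^2$.

\begin{lemma}\label{lem:good}
There is $c_1\in(0,1/2)$ such that, for $r\le\max\{1,c_1d\}$, some admissible
event $\G$ has $\Pr(\G)\ge\frac12e^{-r^3/d}$ and the following property. For
$V,V'\in\G$,
\[
 \|O\|^2\le C/d,\qquad w\le Cr/d,\qquad w\le C(r^2+\xi)/d^2,
\]
where $\xi=\xi(V,V')\in[0,dr]$ satisfies $\E e^{\xi/4}\le2^{r^2}$.
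\end{lemma}

\begin{proof}
Let $Q$ project onto the first $r$ coordinates, and let
$\rho_-:=(I-Q)\rho\preceq I/r$. Define
\[
 \Theta:=Q/r+\rho_-+\sqrt{\rho/d},\qquad
 \G:=\{\|V^\dagger\Theta V\|\le C_1/d\}.
\]
The matrix $\Theta$ is diagonal and $\tr\Theta\le3$.

\emph{Probability.} For bounded $d$ the event is certain if $C_1$ is large.
Otherwise write $V=G(G^\dagger G)^{-1/2}$. Let $S$ be diagonal with
$S_{ii}^2=\min\{1,\sqrt d/(r\sqrt{\rho_i})\}$. Then $S^2\Theta\preceq3I/r$, and at
most $r^2/d\le d/2$ diagonal entries of $S$ differ from one. By
\eqref{eq:gauss}, with probability at least $1/2$ we have
$\|\sqrt\Theta SG\|\le C$ and $(SG)^\dagger SG\succeq dI/4$. In that case the polar
factor of $SG$ lies in $\G$. The density of $SG$ relative to $G$ is at most
\[
 \prod_iS_{ii}^{-2r}\le\exp\Big(r\sum_i r^2\rho_i/d\Big)=e^{r^3/d},
\]
where we used $\ln x\le x^2$. This gives the bound on $\Pr(\G)$.

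\emph{Overlaps.} For $V,V'\in\G$ we have
$\|O\|^2\le\|V^\dagger\sqrt\rho V\|\,\|V'^\dagger\sqrt\rho V'\|\le C_1^2/d$, and
$w\le r\|O\|^2$. Let $Q_V$ project onto the range of $\sqrt{\rho_-}V$, and set
$\xi:=d\|Q_VV'\|_2^2$. Then
\[
 \sqrt w\le\|QV\|\,\|\sqrt\rho\|_2\,\|QV'\|+\|\sqrt{\rho_-}V\|\,\|Q_VV'\|_2
 \le\frac{C_1r+\sqrt{C_1\xi}}d.
\]
Lemma~\ref{lem:compare} gives
$\E e^{\xi/4}\le\E e^{\|Q_VG'\|_2^2/2}\le2^{r^2}$, with $G'$ a fresh standard
matrix.
\end{proof}

\begin{lemma}\label{lem:U}
Let $y:=na^2/(rm)$. If $8y\|O\|^2\le q$, then
\[
 \E_{U,U'}\exp\Big(n\tr(\sqrt\rho F)+\frac n2\|F\|_2^2\Big)
 \le\exp\big(32y^2w^2+r^2/m^2\big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:U}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nalower}}

Suppose $r^3/d\le\ell/8$ and $W\le e^{\ell/2}$. Then Lemmas~\ref{lem:second}
and~\ref{lem:good} give $\delta\ge e^{-3\ell/4}/16>e^{-\ell}$, a contradiction. We
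verify these two conditions whenever $n$ is below a small multiple $c$ of any one
term of $n_*$.

\emph{The terms $d^2$ and $d\ell$.} Take $r=1$. Then $O$ is a scalar and
$|\tr ZZ'|\le m$, so the exponent in $W$ is at most $2na^2w$. If $n\eps^2\le cd^2$,
it is at most $Cc(1+\xi)$, and $W\le4$. If $n\eps^2\le cd\ell$, it is at most
$Cc\ell$.

\emph{The term $dm\sqrt\ell$.} We may assume $\ell\le m^2$, since otherwise
$d\ell$ is larger. Take $r=1$ and suppose $n\eps^2\le c\,dm\sqrt\ell$. Then
$y\le3cd\sqrt\ell$, so Lemma~\ref{lem:U} applies. Since $w\le C/d$, it gives
$W\le e^{Cc^2\ell+1}$.

\emph{The term $d^{5/3}m\ell^{1/6}$.} We may assume $\ell\le d^2$, since otherwise
$dm\sqrt\ell$ is larger. Take $r:=\max\{1,\lfloor c_1(d\ell)^{1/3}\rfloor\}$. Then
$r^3/d\le\ell/8$, and the term has the order of $dm\sqrt{dr}$. We may assume
$m^2\ge d/r$, since otherwise $d^2$ is larger.

Suppose $n\eps^2\le c\,dm\sqrt{dr}$. Then $y\le3cd^{3/2}/\sqrt r$ and
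$y\|O\|^2\le Ccm$, so Lemma~\ref{lem:U} applies. Put $\xi':=(\xi-3r^2)_+\le dr$.
For small $c$,
\[
 32y^2w^2+\frac{r^2}{m^2}\le Cc^2\frac{(r^2+\xi)^2}{dr}+\frac{r^3}d
 \le\frac{2r^3}d+\frac{\xi'}4.
\]
Also $\E e^{\xi'/4}\le1+e^{-3r^2/4}2^{r^2}\le2$. Hence
$W\le2e^{\ell/4}\le e^{\ell/2}$. \qed

\section{Non-adaptive Coherent Upper Bound}

\begin{theorem}\label{thm:naupper}
Problem~\ref{prob} can be solved by a joint measurement on $O(n_*)$ copies of the
Choi state.
\end{theorem}

Let $\psi(x):=x^2$ for $|x|\le1$ and $\psi(x):=2|x|-1$ otherwise. For Hermitian
$X$ put $\Phi(X):=\tr\psi(X)$. This functional is convex and even, and
$\Phi(2X)\le4\Phi(X)$. It satisfies $\Phi(K^\dagger XK)\le\Phi(X)$ for every
contraction $K$.

By replacing each output with $\tau$ with probability $1/2$, we obtain copies of
$(I+\tilde H)/(dm)$, where $\tilde H:=H/2\succeq-I/2$.

\subsection{Reduction to flat inputs}

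The optimal $\sigma$ in \eqref{eq:diamond} may have eigenvalues on many scales. A
Cholesky factorization selects one scale without a logarithmic loss.

\begin{lemma}\label{lem:flat}
Under $H_1$ there are $r\le d$ and an isometry $V:\C^r\to\C^d$ with
$\Phi(V^\dagger\tilde HV)\ge rm\eps^2/16$. Moreover, every $1/16$-net of the
$d\times r$ isometries in operator norm contains an isometry $V_0$ with
$\Phi(V_0^\dagger\tilde HV_0)\ge rm\eps^2/64$.
\end{lemma}

\begin{proof}
Let $\sigma$ attain \eqref{eq:diamond}, and order its eigenbasis by decreasing
eigenvalue. Write $I+\tilde H=TT^\dagger$, with $T$ lower triangular with positive
diagonal in the lexicographic basis of $A\otimes B$. Then
$\tilde H=(T-I)T^\dagger+(T-I)^\dagger$, and
$\|\sqrt\sigma T\|_2^2=\|\sqrt\sigma\otimes I\|_2^2=m$. Therefore
\[
 m\eps/2\le\|\sqrt\sigma\tilde H\sqrt\sigma\|_1
 \le2\sqrt m\,\|\sqrt\sigma(T-I)\|_2.
\]
The state $\sigma$ is a convex combination of the states $P_r/r$, where $P_r$
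projects onto the first $r$ eigenvectors. So some $r$ has
$\|P_r(T-I)\|_2^2\ge rm\eps^2/16$.

Write $P_r=VV^\dagger$, and let $h_i$ be the eigenvalues of $V^\dagger\tilde HV$.
They sum to zero and are at least $-1/2$. Hence
\[
 \|P_r(T-I)\|_2^2=2\sum_{i\le rm}(1-T_{ii})\le-\sum_{i\le rm}\ln T_{ii}^2
 =\sum_i\big(h_i-\ln(1+h_i)\big)\le\sum_i\psi(h_i).
\]

For the second claim, let $V$ maximize $\Phi(V^\dagger\tilde HV)$ at this rank,
with value $\Phi_*$. The same maximum bounds all $d\times r$ contractions. Choose
$V_0$ in the net with $\|V-V_0\|\le1/16$. The matrices
$K_\pm:=(V+V_0)/4\pm8(V-V_0)$ are contractions, and
\[
 V^\dagger\tilde HV=\tfrac12\,(2V_0^\dagger\tilde HV_0)
 +\tfrac18K_+^\dagger\tilde HK_+-\tfrac18K_-^\dagger\tilde HK_-.
\]
Convexity gives $\Phi_*\le2\Phi(V_0^\dagger\tilde HV_0)+\Phi_*/4$, so
$\Phi(V_0^\dagger\tilde HV_0)\ge3\Phi_*/8$.
\end{proof}

\subsection{Testing one subspace}

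\begin{lemma}\label{lem:state}
Let $k\ge2$, $0<\eta\le1$, $L\ge1$ and $N\ge C(k\sqrt L+L)/\eta$. There is a
projector $\Pi$ on $(\C^k)^{\otimes N}$ such that
$\tr[\Pi(I/k)^{\otimes N}]\le e^{-L}$, and
$\tr[\Pi\rho^{\otimes N}]\ge1-4e^{-L}$ whenever $\Phi(k\rho-I)\ge\eta k$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:state}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:naupper}}

Let $n\ge Cn_*$ and $r_0:=\min\{d,(d\ell)^{1/3}\}$. We define a family of
projectors on the $n$ copies.

\emph{Local projectors.} For each $r\le r_0$, take a $1/16$-net of at most
$33^{2dr}$ isometries. For $V$ in the net, consider the following test. Measure
$\{VV^\dagger,I-VV^\dagger\}$ on the $A$ register of each copy. The first outcome has
probability $r/d$ and leaves the state $(I+V^\dagger\tilde HV)/(rm)$. If it occurs
fewer than $N=\lceil nr/(2d)\rceil$ times, accept. Otherwise apply
Lemma~\ref{lem:state} to the first $N$ such copies, with
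\[
 k=rm,\qquad\eta=\eps^2/64,\qquad L_r=C'(dr+\ell).
\]
Rejection is described by a projector $\Pi_V$. The lemma applies because
$dm\sqrt{dr+\ell}+d^2+d\ell=O(\eps^2n_*)$ for $r\le r_0$. The probability of too few
copies is at most $e^{-nr/(8d)}\le e^{-L_r}$.

\emph{Global projector.} If $r_0<d$, also take the projector of
Lemma~\ref{lem:state} with $k=dm$, $\eta=\eps^2r_0/(16d)$ and $L=C'\ell$. The lemma
applies because $(d/r_0)(dm\sqrt\ell+\ell)=O(\eps^2n_*)$.

Let $\Sigma$ be the sum of all these projectors. For large $C'$, its expectation
under $H_0$ is at most $\delta^2/4$. Under $H_1$, Lemma~\ref{lem:flat} gives a rank
$r$. If $r\le r_0$, some local projector has expectation at least $1-\delta/4$. If
$r>r_0$, then $\Phi(\tilde H)\ge r_0m\eps^2/16$, and the global projector has
expectation at least $1-\delta/4$. Call this projector $\Pi$.

The tester measures $\Sigma$ and accepts on the spectral projector
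$Q=\one[\Sigma<\delta/4]$. Under $H_0$ it errs with probability at most $\delta$,
by Markov's inequality. Under $H_1$, let $\varrho$ be the state of the $n$ copies.
Since $Q\Pi Q\preceq Q\Sigma Q\preceq(\delta/4)I$,
\[
 \|Q\sqrt\varrho\|_2\le\|Q\Pi\|+\|(I-\Pi)\sqrt\varrho\|_2\le\sqrt\delta.
\]
So it accepts with probability at most $\delta$. \qed

\section{Adaptive Coherent Lower Bound}

\begin{theorem}\label{thm:adlower}
Every adaptive tester for Problem~\ref{prob} makes
$\Omega\big((d^2/\log d+d^{3/2}m/\sqrt{\log d})/\eps^2\big)$ queries.
\end{theorem}

\subsection{Hard family}

For a Haar-random unit vector $v$ and a state $\rho$ on $B$, put
$P:=|v\rangle\langle v|$ and
\[
 \M_{v,\rho}(X):=\tr(PX)\rho+\tr((I-P)X)\tau,
\]
as in \cite{GJD}. Its distance from $\N$ is at least $\|\rho-\tau\|_1$. The outcome
$P$ is a \emph{hit}. It is convenient to allow correlated outputs on the hits.

\begin{definition}
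For $0<a\le1$, an \emph{$a$-source} is a sequence of states $\omega_j$ on
$B^{\otimes j}$ with $\omega_0=1$, $\tr_{j+1}\omega_{j+1}=\omega_j$ and
\[
 (1-a)\,\omega_j\otimes\tau\preceq\omega_{j+1}\preceq(1+a)\,\omega_j\otimes\tau.
\]
The associated device measures $\{P,I-P\}$ on each input. It outputs the $j$th
register of the source on the $j$th hit, and $\tau$ on a miss.
\end{definition}

\subsection{A hierarchy of R\'enyi divergences}

\begin{lemma}\label{lem:step}
Let $p\ge2$ be an integer, $0<g\le a$ and $X,h\succeq0$. Let $S$ be Hermitian with
$\tr_BS=0$ and $\pm S\preceq aI_B\otimes h$. If
$Y:=I_B\otimes(X-gh)+S\succeq0$, then
\[
 \frac1m\tr Y^p\le\tr X^p+gp\Big(\frac{9a^2p}{2g}\Big)^{p-1}\tr h^p.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

\begin{lemma}\label{lem:device}
There are $c_2,C_2>0$ such that, if $na^2\le c_2d^2/\ln d$, every adaptive
$n$-query tester and every $a$-source satisfy
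\[
 \Pr_{\rm device}(\text{accept, with at most }C_2n/d\text{ hits})
 \ge\Pr_\N(\text{accept})-\tfrac1{10}.
\]
\end{lemma}

\begin{proof}
Set $p:=1+\lceil\ln d\rceil$, $\gamma:=9e^4pa^2/d$ and $\kappa:=\gamma n/d$. Taking
$c_2$ small makes $\kappa$ as small as needed. Define
\[
 \mathsf Q(X\|\sigma):=\tr\Big[\big(\sigma^{-\frac{p-1}{2p}}X
 \sigma^{-\frac{p-1}{2p}}\big)^p\Big].
\]
This is increasing in $X\succeq0$ and jointly homogeneous of degree one. It does
not increase when one channel is applied to both arguments \cite{Bei,FL}. The
same holds for a completely positive trace-nonincreasing map, since such a map is
one block of a channel.

Let $\sigma^0(t)$ be the state of the next input and the memory after $t$ queries
to $\N$. For $t=n$ it is the final state. Let $\sigma_{v,j}(t)$ be the
corresponding subnormalized state for the device, with exactly $j$ hits. It is
the image of $\omega_j$ under a completely positive map, and its support lies in
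that of $\sigma^0(t)$. For $k\ge0$ put
$w_k(j):=e^{-(k+1)\gamma j}\one[\gamma j\le1]$ and
\begin{align*}
 X_k(t)&:=\E_v\sum_jw_k(j)\,\sigma_{v,j}(t)\otimes\bar P^{\otimes k},&
 \mathsf Q_k(t)&:=\mathsf Q(X_k(t)\|\sigma^0(t)\otimes I),\\
 h_k(t)&:=\E_v\sum_jw_k(j)\,\langle v|\sigma_{v,j}(t)|v\rangle
 \otimes\bar P^{\otimes k}.
\end{align*}
The $k$ copies of the complex conjugate $\bar P$ exist only in the analysis.

\emph{Step 1: hits are controlled by the next level.}
Let $\Omega=\sum_i|ii\rangle$ act on the input and the last copy of $\bar P$. Since
$w_k\le e\,w_{k+1}$, we have $h_k\preceq e\langle\Omega|X_{k+1}|\Omega\rangle$. Also
$\langle\Omega|\sigma^0\otimes I|\Omega\rangle=\sigma_R^0\otimes I$. The map
$\langle\Omega|\cdot|\Omega\rangle/d$ is trace-nonincreasing, so
\begin{equation}\label{eq:hit}
 \mathsf Q(h_k(t)\|\sigma_R^0(t)\otimes I)\le e^pd\,\mathsf Q_{k+1}(t).
\end{equation}

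\emph{Step 2: one query.}
Write $X=\tr_AX_k(t)$, $h=h_k(t)\preceq X$ and $g=1-e^{-(k+1)\gamma}$. A hit
multiplies the weight by at most $1-g$. It also replaces $\omega_j\otimes\tau$ by
$\omega_{j+1}$. So the weighted state just after the query is at most $Y/m$, where
\[
 Y=I_B\otimes(X-gh)+S\succeq0,\qquad \tr_BS=0,\qquad
 \pm S\preceq(1-g)a\,I_B\otimes h.
\]
The null state at that moment is $\tau\otimes\sigma^0_R$. The partial trace over
$A$ and the tester's next channel do not increase $\mathsf Q$.

If $g\ge a$ or $(k+1)\gamma\ge1$, then $Y\preceq I\otimes X$, and so
$\mathsf Q_k(t+1)\le\mathsf Q_k(t)$. Otherwise
$(k+1)\gamma/2\le g\le(k+1)\gamma$. Conjugate by
$(\sigma_R^0)^{-(p-1)/(2p)}$ and apply Lemma~\ref{lem:step} and \eqref{eq:hit}.
In every case,
\[
 \mathsf Q_k(t+1)\le\mathsf Q_k(t)
 +(k+1)\gamma p\Big(\frac d{e^4(k+1)}\Big)^{p-1}e^pd\,\mathsf Q_{k+1}(t).
\]

\emph{Step 3: solving the recursion.}
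Initially $\mathsf Q_k(0)=\binom{d+k-1}k^{1-p}$, so
$\mathsf Q_{k+1}(0)\le((k+1)/d)^{p-1}\mathsf Q_k(0)$. Let
$u_k(t):=\mathsf Q_k(t)/\mathsf Q_k(0)$. Using $pe^{-3(p-1)}\le d^{-2}$, we obtain
\[
 u_k(t+1)\le u_k(t)+(k+1)\frac{e\gamma}d\,u_{k+1}(t).
\]
Induction on $t$, for all $k$ at once, gives $u_k(t)\le(1-e\gamma t/d)^{-(k+1)}$
for $t\le n$. In particular $\mathsf Q_0(n)\le1+O(\kappa)$ and $u_1(t)\le2$.

\emph{Step 4: the weights remove little mass.}
Consider the event that query $t+1$ is a hit and at most $1/\gamma$ hits precede
it. By \eqref{eq:hit} and data processing, its probability is at most
\[
 e\tr h_0(t)\le e\,\big(e^pd\,\mathsf Q_1(t)\big)^{1/p}
 =e^2d^{2/p-1}u_1(t)^{1/p}\le2e^4/d.
\]
Let $\hat\jmath$ be the total number of hits, capped at $\lfloor1/\gamma\rfloor+1$.
Then $\E\hat\jmath\le2e^4n/d$, and
$\tr X_0(n)\ge1-\gamma\E\hat\jmath\ge1-O(\kappa)$.

Let $x_i$ and $z_i$ be the weights of the two answers under $X_0(n)$ and
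$\sigma^0(n)$. Data processing and Jensen's inequality give
$\sum_ix_i^2/z_i\le\mathsf Q_0(n)^{2/p}$. Hence $\sum_i(x_i-z_i)^2/z_i=O(\kappa)$, and
$x_{\rm accept}\ge z_{\rm accept}-1/20$. The weight $w_0$ is at most one, and it
vanishes unless the number of hits equals $\hat\jmath$. Finally,
$\Pr(\hat\jmath>C_2n/d)\le1/20$ for $C_2=40e^4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adlower}}

For the first term, fix $\rho$ with $\|\rho-\tau\|_1=\eps$ and
$\|m\rho-I\|\le3\eps/2$. The sequence $\rho^{\otimes j}$ is a $(3\eps/2)$-source,
and its device is $\M_{v,\rho}$. Lemma~\ref{lem:device} therefore forces
$n=\Omega(d^2/(\eps^2\log d))$.

For the second term we use a random $\rho$. Its copies look like a much weaker
source.

\begin{lemma}\label{lem:source}
For $m$ above a universal constant there is a random state $\rho$ with
$\Pr(\|\rho-\tau\|_1\ge\eps)\ge0.99$ and the following property. Let
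$N\le2m^2/\eps^2$ and $a:=C\eps^2\sqrt N/m\le1$. Then some $a$-source satisfies
$\frac12\|\omega_N-\E\rho^{\otimes N}\|_1\le0.02$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:source}.
\end{proof}

We may assume that $m$ is large and that $m\ge\sqrt{d/\ln d}$. Otherwise the first
term dominates up to a constant. Suppose
$n\eps^2\le c\,d^{3/2}m/\sqrt{\ln d}$, and take $N=\lceil C_2n/d\rceil$. For small $c$
we have $N\le2m^2/\eps^2$, $a\le1$ and $na^2\le c_2d^2/\ln d$.

The probability of accepting with at most $N$ hits is the expectation of a fixed
POVM element on the first $N$ source registers. For $\omega_N$ it is at least
$2/3-0.1$, by Lemma~\ref{lem:device}. For $\E\rho^{\otimes N}$ it is therefore at
least $2/3-0.12$. But the latter experiment is a mixture of the channels
$\M_{v,\rho}$, which a correct tester accepts with probability at most
$1/3+0.01$. This is a contradiction. \qed

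\section{Adaptive Coherent Upper Bound}

\begin{theorem}\label{thm:adupper}
For $\delta=1/3$, an adaptive tester solves Problem~\ref{prob} with
$O(m^2d^2/(\eps^2\log d))$ queries.
\end{theorem}

For bounded $d$ this follows from Theorem~\ref{thm:naupper}, so we assume $d$ is
large. In this section $\widetilde O$ hides powers of $\log d$, and matrix errors are
measured in operator norm.

\subsection{Reduction to a two-outcome measurement}

Let $G$ be a standard Gaussian vector in the real space of traceless Hermitian
matrices on $B$. Measuring the output with $\{(I\pm G/\|G\|)/2\}$ implements the
measurement $\{(I\pm K)/2\}$ on the input, where $K=\M^\dagger(G)/\|G\|$. Under
$H_0$ we have $K=0$.

Under $H_1$, take $V$ from Lemma~\ref{lem:flat}. Since
$\M^\dagger(G)^{\mathsf T}=\tr_B(HG)/m$ and $\Phi(X)\le\|X\|_2^2$,
\[
 \E\|V^\dagger\M^\dagger(G)^{\mathsf T}V\|_2^2
 =\|V^\dagger HV\|_2^2/m^2\ge r\eps^2/(4m).
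\]
By the Paley--Zygmund inequality, this Gaussian quadratic form exceeds half its
mean with probability at least $1/12$. Also $\|G\|\le C\sqrt m$ with probability at
least $23/24$. Thus $\|K\|\ge c\eps/m$ with probability at least $1/24$.
Theorem~\ref{thm:adupper} follows by applying the next lemma, with threshold
$c\eps/m$, to $100$ independent choices of $G$.

\begin{lemma}\label{lem:binary}
With $O(d^2/(\eps^2\log d))$ adaptive uses of the measurement $\{(I\pm K)/2\}$, one
can distinguish $K=0$ from $\|K\|\ge\eps$ with error at most $10^{-3}$.
\end{lemma}

\subsection{The tester}

Below, a GUE matrix of size $k$ has entries of variance $1/k$.

\begin{lemma}\label{lem:tomo}
Let $\|\Delta\|\le1$ and $N\ge k^2$. From $N$ copies of the state $(I+\Delta)/k$ one
can produce a Hermitian matrix $Y$. It can be coupled to a GUE matrix $W$ so that,
except with probability $O(1/k)$,
\[
 Y=\frac{\sqrt N}{\sqrt2\,k}\Delta+W+O\big(\|\Delta\|+k/\sqrt N+k^{-1/2}\big).
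\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tomo}.
\end{proof}

The Choi state of the measurement has dimension $2d$. Its eigenvalues are
$(1\pm h_i)/(2d)$, where the $h_i$ are the eigenvalues of $K$. We first apply
Lemma~\ref{lem:state} with $\eta=\eps^2\ln d/d$ and a large constant $L$. This fits
the budget, and it lets us assume
\begin{equation}\label{eq:HS}
 \|K\|_2^2\le\eps^2\ln d.
\end{equation}
We then run the procedure below for both $K$ and $-K$, by relabelling the
outcomes. We may thus assume that $K=0$ or that $h_1=\|K\|\ge\eps$.

Let $C_3:=4C_0$ and $J:=\lfloor c_0\ln d\rfloor$, and let
$k_j:=(64C_0^2)^{J-j}\lceil d^{4/5}\rceil$. The constant $c_0$ is small enough that
$k_0\le d^{9/10}$. Put
\[
 N:=\Big\lceil\frac{162\,C_3^4d^2}{J^2\eps^2}\Big\rceil,\qquad
 b:=\frac{\sqrt N}{\sqrt2\,C_3^2d}\in\Big[\frac9{J\eps},\frac{10}{J\eps}\Big].
\]
Let $V_0$ be a standard $d\times k_0$ matrix divided by $\sqrt d$. For
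$j=0,\dots,J$, do the following.
\begin{enumerate}
\item Reject if $\|V_j\|>C_3$. Otherwise extend $V_j/C_3$ to an isometry from
$\C^{k_j}$ into $\C^d\oplus\C^{k_j}$. Use the unknown measurement on the first
summand and a fair coin on the second. This implements $\{(I\pm K_j)/2\}$ with
$K_j=V_j^\dagger KV_j/C_3^2$.
\item Apply this measurement to halves of $4N$ maximally entangled states. Keep
$N$ reference states with outcome $+$, and reject if there are fewer. Each is
proportional to $(I+K_j)^{\mathsf T}$. Let $Y_j$ be the transpose of the output of
Lemma~\ref{lem:tomo}.
\item Reject if $\|Y_j\|>4$. Otherwise, if $j<J$, draw a standard
$k_j\times k_{j+1}$ matrix $G_j$ and set
\[
 V_{j+1}:=V_j(I+Y_j)G_j/\sqrt{2k_j}.
\]
\end{enumerate}
Accept if no round rejects. The procedure uses at most
$4N(J+1)=O(d^2/(\eps^2\log d))$ queries.

\subsection{Proof of Lemma~\ref{lem:binary}}

Let $s:=\lceil d^{3/5}\ln d\rceil$. Let the diagonal matrix $D$ hold the $s$
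eigenvalues of $K$ of largest modulus, starting with $h_1$. Let the isometry $E$
hold their eigenvectors. By \eqref{eq:HS}, $\|K-EDE^\dagger\|\le\eps d^{-3/10}$.
Define
\[
 Z_j:=\sqrt{d/k_j}\,V_j^\dagger E,\qquad \Gamma_j:=Z_j^\dagger Z_j.
\]

\emph{The deterministic recursion.} We compare $\Gamma_j$ with the diagonal
matrices
\[
 \Xi_0=I,\qquad T_j=bD\Xi_j,\qquad \Xi_{j+1}=\Xi_j(I+T_j+T_j^2/2).
\]
Suppose $h_1\ge\eps$, and let $t_j:=(T_j)_{11}$. Then $9/J\le t_0\le1$, by
\eqref{eq:HS}. By induction, $\|T_j\|=t_j$ and $\|\Xi_j\|=t_j/t_0$. While $t_j<8$,
\[
 \frac1{t_{j+1}}\le\frac1{t_j}-\frac1{1+t_j}\le\frac1{t_j}-\frac19.
\]
So there is a first index $j_*\le J$ with $t_{j_*}\ge8$. For $j\le j_*$ we have
$\|T_j\|=O(1)$ and $\|\Xi_j\|=O(\log d)$. If $K=0$, set $j_*=J$; the same two
bounds hold.

\emph{The tester follows the recursion.} We claim that, with probability
$1-o(1)$, every round $j\le j_*$ that is reached satisfies
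\begin{equation}\label{eq:ind}
 \|V_j\|\le C_3,\qquad
 \big|\|V_j\|_2^2/k_j-1\big|+\|\Gamma_j-\Xi_j\|\le e_j:=C^{j+1}d^{-1/12}.
\end{equation}
The constant $C$ will not depend on $c_0$. We choose $c_0$ so that
$e_J\le d^{-1/20}$. Each estimate below fails with probability $O(d^{-1/2})$, which
allows a union bound over the rounds.

For $j=0$, \eqref{eq:ind} follows from \eqref{eq:gauss} and Chebyshev's
inequality. Assume it for round $j$, drop the index $j$, and write $k'=k_{j+1}$.
The quantities $k/\sqrt N$ and $\sqrt{s/k'}$ are both $\widetilde O(d^{-1/10})$. We have
\[
 \frac{\sqrt N}{\sqrt2\,k}K_j=\frac{bd}kV^\dagger KV=bZDZ^\dagger+O(d^{-1/10}).
\]
The matrix $bZDZ^\dagger$ has rank at most $s$ and norm $O(1)$. So the left side
has normalized trace $O(d^{-1/10})$, and $\|K_j\|=\widetilde O(d^{-1/10})$. Step 2
therefore finds its $N$ copies. Lemma~\ref{lem:tomo} gives
\begin{equation}\label{eq:Y}
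 Y=bZDZ^\dagger+W+\widetilde O(d^{-1/10}),\qquad\|W\|\le5/2,
\end{equation}
where $W$ is GUE and independent of the earlier rounds.

For a fixed $k\times s$ isometry $F$, the matrix $F^\dagger WF$ is a scaled GUE
matrix, and the rest of $WF$ is a scaled standard matrix. By \eqref{eq:gauss},
$F^\dagger WF$ and $F^\dagger W^2F-I$ are $O(\sqrt{s/k})$. Moreover,
\[
 (I+Y)Z=Z(I+bD\Gamma)+WZ+\widetilde O(d^{-1/10}),\qquad
 Z_{j+1}=G^\dagger(I+Y)Z/\sqrt{2k'}.
\]
Applying \eqref{eq:gauss} to $G$ on the range of $(I+Y)Z$ gives
\[
 \Gamma_{j+1}=\tfrac12\big[(I+b\Gamma D)\Gamma(I+bD\Gamma)+\Gamma\big]
 +\widetilde O(d^{-1/10}).
\]
The main term equals $\Xi_{j+1}$ when $\Gamma=\Xi_j$. Since $\|bD\|\le1$ and
$\|bD\Xi_j\|=O(1)$, it differs from $\Xi_{j+1}$ by $O(e_j)$.

Next put $S:=V(I+Y)/\sqrt2$. By \eqref{eq:Y}, $Y-W$ has trace norm
$k\,\widetilde O(d^{-1/10})$. Since $\E(I+W)^2=2I$, Chebyshev's inequality for $W$ and
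then for $G$ gives
\[
 \frac{\|V_{j+1}\|_2^2}{k'}=\frac{\|S\|_2^2}k+\widetilde O(d^{-1/10})
 =\frac{\|V\|_2^2}k+\widetilde O(d^{-1/10}).
\]
If the round did not reject, then $\|S\|\le4C_3$, and also $\|S\|_2^2\le4k$. So
\eqref{eq:gauss} gives
\[
 \|V_{j+1}\|\le C_0\big(2+4C_3/(8C_0)\big)=C_3.
\]
This proves \eqref{eq:ind}.

\emph{Conclusion.} If $K=0$, then \eqref{eq:ind} and \eqref{eq:Y} show that no
round rejects. If $h_1\ge\eps$ and round $j_*$ is reached, consider the first column
of $Z$. Its Rayleigh quotient for $bZDZ^\dagger$ is
$b(\Gamma D\Gamma)_{11}/\Gamma_{11}=t_{j_*}+o(1)$. Then \eqref{eq:Y} gives
$\|Y\|\ge8-5/2-o(1)>4$, and the tester rejects. \qed

\appendix
\section*{Appendices}

\section{The output average: proof of Lemma~\ref{lem:U}}\label{app:U}

Write $\tr_q$ for the partial trace over $\C^q$. Set $F_1:=\tr_q(UOU'^\dagger)$ and
$F_2:=\tr_q(U^\dagger OU')$. These have the same law, and
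$F=(a^2/m)V(F_1+F_2)V'^\dagger$. The exponent is therefore at most
\[
 2ry\operatorname{Re}\tr(O^\dagger UOU'^\dagger)
 +\frac{a^2ry}m\big(\|F_1\|_2^2+\|F_2\|_2^2\big).
\]
H\"older's inequality with exponents $(2,4,4)$ bounds the expectation by
$\sqrt{I_1I_2}$, where
\[
 I_1:=\E\,e^{4ry\operatorname{Re}\tr(O^\dagger UOU'^\dagger)},\qquad
 I_2:=\E\,e^{4a^2ry\|F_1\|_2^2/m}.
\]
Both integrands are convex in $U$ and in $U'$ separately, so
Lemma~\ref{lem:compare} applies.

For $I_1$, replace both unitaries by Gaussian matrices. Let $o_i$ be the singular
values of $O$, and let $t=8y/q$, so that $to_io_j\le1$. For independent standard
scalars, $\E e^{x\operatorname{Re}(g\bar g')}=(1-x^2/4)^{-1}$. Hence
\[
 I_1\le\prod_{i,j}\big(1-t^2o_i^2o_j^2/4\big)^{-q^2}
 \le e^{q^2t^2w^2/2}=e^{32y^2w^2}.
\]

For $I_2$, fix $U'$ and replace $U$ only. The $r$ rows of $\tr_q(GOU'^\dagger)$ are
independent Gaussian vectors. Their common covariance $\Sigma$ has trace $qw$ and
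norm at most $q\|O\|^2$. Let $x=8a^2y/(mq)$, so that $x\|\Sigma\|\le1/2$. Then
\[
 I_2\le\E_{U'}\det(I-x\Sigma)^{-r}\le e^{2rxqw}\le e^{16ryw/m}.
\]
Finally, $8ryw/m\le16y^2w^2+r^2/m^2$. \qed

\section{The state test: proof of Lemma~\ref{lem:state}}\label{app:state}

Set $\nu:=\eta/64$ and $M:=500(k/\nu+N/k)$. With the notation
\eqref{eq:Lambda}, let $\Pi:=\one[\Lambda_N\ge e^L]$. The null bound is Markov's
inequality. Put $\beta:=N^2\nu/(kM)$. For large $C$ we have $\beta\ge100L$ and
$N\nu\ge2048L$. Write the eigenvalues of $\rho$ as $(1+h_i)/k$.

\paragraph{Step 1: Reduction to a bounded spectrum.}
Moving a cell to a higher row increases $\Lambda_N$. By (Y1), we may replace $h$ by
any vector that it majorizes. We show that we may assume
\begin{equation}\label{eq:bounded}
 |h_i|\le1,\qquad\frac1k\sum_ih_i^2=\nu.
\end{equation}
It suffices to reach mean square at least $\nu$, since we can then rescale. Let
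$u_i:=\min(h_i,1)$ and $\zeta:=\frac1k\sum_i(h_i-1)_+$. Then $u$ has mean $-\zeta$,
and $\frac1k\sum_iu_i^2+2\zeta\ge\eta$.

If $\zeta\le\eta/8$, use $h'=(u+\zeta)/2$. Both $h'$ and $h-h'$ are nondecreasing
functions of $h$ with sum zero, so $h$ majorizes $h'$. The mean square of $h'$ is at
least $\eta/8$.

If $\zeta>\eta/8$, the entries larger than one sum to at least
$\max\{1,\eta k/8\}$. This is at least $j:=\lceil\eta k/16\rceil$, and $j\le k/2$.
The partial sums of the sorted vector $h$ form a concave sequence that vanishes
at $0$ and $k$. So the $j$ largest entries sum to at least $j/2$. Thus $h$
majorizes the vector with $j$ entries $1/2$ and all others $-j/(2(k-j))$. Its mean
square is at least $\eta/64$.

\paragraph{Step 2: A conditional bound under the null.}
Let $\E_0$ refer to the maximally mixed state. Define
\[
 v_t:=\E_0[f_t^{-1}\mid\lambda^t]-1=\E_0[(f_t-1)^2/f_t\mid\lambda^t].
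\]
We claim that, for $t\le N$,
\begin{equation}\label{eq:v}
 v_t\le\frac{5t}{M^2}+\frac{4(\ln\Lambda_t)_+}{kM}.
\end{equation}

Put $x_i=\lambda_i^t-i+1$. By Weyl's dimension formula, the next content is $x_i$
with probability $\frac1k\prod_{j\ne i}(1+1/(x_i-x_j))$. Partial fractions give
\begin{equation}\label{eq:kerov}
 k\,\E_0\Big[\frac1{M+c_{t+1}}\,\Big|\,\lambda^t\Big]
 =1-\prod_{j=1}^k\Big(1-\frac1{M+x_j}\Big)
 =1-\Big(1-\frac kM\Big)\prod_{s\le t}\frac1{1-(M+c_s)^{-2}}.
\end{equation}
The second equality follows by adding the cells one at a time. The last product
is at least $1+\sum_s(M+c_s)^{-2}$.

To bound this sum, consider
\[
 g(x):=(M+x)^{-2}-M^{-2}+2M^{-2}\ln(1+x/M).
\]
This function is nonnegative on $(-M,\infty)$. On $[0,\infty)$ it is increasing and
at most $2x^2/M^4$. The diagram has at most $k$ cells of each content, and at most
$k^2$ cells of nonpositive content. Therefore
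\[
 \sum_{s\le t}g(c_s)\ge\sum_{s<t}g(s/k)-k^2g(t/k)\ge\sum_{s<t}g(s/k)-2t^2/M^4.
\]
Since $\sum_{s<t}M_s^{-2}\ge t/(MM_t)$, this yields
\[
 \sum_{s\le t}(M+c_s)^{-2}\ge\frac t{MM_t}-z,\qquad
 z:=\frac{2(\ln\Lambda_t)_+}{M^2}+\frac{2t^2}{M^4}.
\]
Substitution in \eqref{eq:kerov} gives $v_t\le t/M^2+M_tz/k$. Now $M_t\le2M$ and
$t\le kM$ give \eqref{eq:v}.

\paragraph{Step 3: The drift under $\rho$.}
Let $S_t$ be the sum of the observable $k\rho-I$ over the first $t$ registers. It
commutes with the measured diagrams. By \eqref{eq:bounded}, it is a sum of $t$
i.i.d.\ variables in $[-1,1]$, each with mean $\nu$ and second moment at most
$2\nu$. Let $D_t$ be its conditional expectation given
$\lambda^1,\dots,\lambda^t$, which we call the past. Since
$\tr_{t+1}[\rho^{(t+1)}\mathsf X_{t+1}]=\sum_{s\le t}\rho^{(s)}$,
\[
 \E[f_t\mid\text{past}]=1+b_t,\qquad b_t:=D_t/(kM_t).
\]
For $\phi\ge0$, the operator $\tr_{t+1}\phi(\mathsf X_{t+1})$ is scalar on each
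Schur--Weyl block. As $\rho\preceq2I/k$, it follows that
$\E[\phi(c_{t+1})\mid\text{past}]\le2\E_0[\phi(c_{t+1})\mid\lambda^t]$. Hence
\[
 \E[f_t^{-1}\mid\text{past}]\le1-b_t+2v_t.
\]

Let $\bar D:=\frac1N\sum_{t<N}|D_t-t\nu|$. Jensen's inequality, applied to the
average over $t$ and to the conditioning, gives
$\E e^{\theta\bar D}\le2e^{2N\nu\theta^2}$ for $0\le\theta\le1$. Take $\theta=1/64$.
Then $\bar D\le N\nu/16$ except with probability $2e^{-L}$. On this event,
\[
 \sum_{t<N}b_t\ge\beta/16,\qquad\sum_{t<N}|b_t|\le\beta.
\]

\paragraph{Step 4: Conclusion.}
The processes $\Lambda_te^{-\sum_{s<t}b_s}$ and
$\Lambda_t^{-1}e^{\sum_{s<t}(b_s-2v_s)}$ are nonnegative supermartingales starting
at one. By Ville's inequality, both stay below $e^L$ except with probability
$2e^{-L}$. The first then gives $\ln\Lambda_t\le\beta+L$ for all $t\le N$. The second,
with \eqref{eq:v}, gives
\[
 \ln\Lambda_N\ge\frac\beta{16}-\frac{5N^2}{M^2}-\frac{8N(\beta+L)}{kM}-L
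 \ge\frac\beta{32}-2L\ge L.
\]
Here we used $N^2/M^2\le\beta/500$ and $N/(kM)\le1/500$. \qed

\section{One query: proof of Lemma~\ref{lem:step}}\label{app:step}

We first show that, for $Y\succeq0$, $\pm T\preceq h$ and $x>0$,
\begin{equation}\label{eq:young}
 \tr(Y^{p-2}T^2)\le x\tr(Y^{p-1}h)+x^{2-p}\tr h^p.
\end{equation}
Write $T=\sqrt hK\sqrt h$ with $\|K\|\le1$, and put $p'=p/(p-1)$. H\"older's
inequality and the Araki--Lieb--Thirring inequality \cite{Araki} give
\[
 \tr(Y^{p-2}T^2)\le\|\sqrt hY^{p-2}\sqrt h\|_{p'}\|h\|_p
 \le\big(\tr Y^{(p-2)p'}h^{p'}\big)^{1/p'}\|h\|_p.
\]
Expand in eigenbases of $Y$ and $h$. Every trace $\tr(Y^\alpha h^{\alpha'})$ is then
a moment of the same nonnegative measure on pairs of eigenvalues. The scalar
H\"older inequality bounds the right side by
\[
 \big(\tr Y^{p-1}h\big)^{\frac{p-2}{p-1}}\big(\tr h^p\big)^{\frac1{p-1}}.
\]
The weighted AM--GM inequality now gives \eqref{eq:young}.

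For $0\le s\le1$ let $Y_s:=I\otimes(X-s^2gh)+sS$. This is positive semidefinite,
because $Y_s\succeq(1-s)Y_0+sY_1$. Let $f(s):=\tr Y_s^p/m$. Then $f'(0)=0$, since
$\tr_BS=0$. Also $\pm\dot Y_s\preceq3ah$ and $\ddot Y_s=-2gh$. Expanding in an
eigenbasis of $Y_s$ shows that
\[
 \tr(Y_s^i\dot Y_sY_s^{p-2-i}\dot Y_s)\le\tr(Y_s^{p-2}\dot Y_s^2)
 \qquad(0\le i\le p-2).
\]
With \eqref{eq:young}, this gives
\[
 f''(s)\le\frac pm\big(9a^2px-2g\big)\tr(Y_s^{p-1}h)+9a^2p^2x^{2-p}\tr h^p.
\]
Choose $x=2g/(9a^2p)$ and integrate twice. \qed

\section{The random source: proof of Lemma~\ref{lem:source}}\label{app:source}

Let $M:=\lfloor m/(4\eps^2)\rfloor\ge m$. Let $\rho$ be the marginal of a
Haar-random pure state on $\C^m\otimes\C^M$, that is, a normalized Wishart matrix.
Put $\Delta:=\sqrt{M/m}\,(m\rho-I)$.

By \eqref{eq:gauss}, $\|\Delta\|=O(1)$ with probability $1-o(1)$ as $m\to\infty$.
The standard Wishart moment computation gives
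\[
 \tr\Delta^2/m=1+o(1),\qquad\tr\Delta^4/m=2+m/M+o(1)
\]
in probability, uniformly in $M\ge m$. H\"older's inequality then gives
$\|\Delta\|_1/m\ge1/2$. So, with probability at least $0.99$,
\begin{equation}\label{eq:typ}
 \|\rho-\tau\|_1\ge\eps,\qquad\|m\rho-I\|=O(\eps).
\end{equation}

Use \eqref{eq:Lambda} with $k=m$. The Haar moment formula and the identity
$\sum_{\pi\in S_j}M^{\mathrm{cyc}(\pi)}\pi=\prod_{t\le j}(M+\mathsf X_t)$ give
$\E\rho^{\otimes j}=\Lambda_j\tau^{\otimes j}$.

Let $t_*$ be the first time $t$ at which $\lambda^t$ has an addable cell, in its
first $m$ rows, whose content differs from $t/m$ by more than $C'\sqrt N$. Define
\[
 \omega_j:=\Lambda_{\min(j,t_*)}\tau^{\otimes j}.
\]
This is an $a$-source with $a=C'\sqrt N/M=O(\eps^2\sqrt N/m)$. Both $\omega_N$ and
$\E\rho^{\otimes N}$ are scalar on each joint eigenspace of the $\mathsf X_t$, and
they agree on $\{t_*\ge N\}$. Their trace distance is thus at most $\Pr(t_*<N)$,
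computed in $\E\rho^{\otimes N}$.

Fix $\rho$ satisfying \eqref{eq:typ}, and use the RSK description. Let $n_i(t)$
count the letter $i$ among the first $t$ letters. Inserting the letter $m$ always
lengthens row $1$, and only the letter $1$ can lengthen row $m$. So the processes
\[
 \lambda_1^t-n_m(t),\qquad n_1(t)-\lambda_m^t,\qquad\operatorname{rows}(\lambda^t)
\]
are nonnegative and nondecreasing. At $t=N$ each has mean $O(\sqrt N)$. For the
first two, this follows from (Y2) and $N\eps/m=O(\sqrt N)$. For the third, a
strictly decreasing subsequence of length $x$ exists with probability at most
$\binom Nx/x!$.

By the inequalities of Markov and Kolmogorov, the following holds with
probability at least $0.99$. For all $t\le N$, the three processes and the
quantities $|n_1(t)-t/m|$ and $|n_m(t)-t/m|$ are $O(\sqrt N)$. Every addable content
lies between $\lambda_m^t-\operatorname{rows}(\lambda^t)$ and $\lambda_1^t$. Hence
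$\Pr(t_*<N)\le0.02$ for large $C'$. \qed

\section{One estimate: proof of Lemma~\ref{lem:tomo}}\label{app:tomo}

We use the estimator of \cite{PSTW}. The random purification channel
\cite{TWZ}, stated as \cite[Theorem 1.1]{PSTW}, maps $\rho^{\otimes N}$ to $N$ copies
of one uniformly random purification $\varphi\in\C^k\otimes\C^k$. Hayashi's
measurement \cite{Hay} then returns a unit vector $\hat\varphi$ with density
proportional to $|\langle\hat\varphi|\varphi\rangle|^{2N}$.

Up to a phase, $\hat\varphi$ is the normalization of $\sqrt\chi\,\varphi+g^\perp$.
Here $\chi\sim\mathrm{Gamma}(N+1)$, and $g^\perp$ is an independent standard Gaussian
vector in $\varphi^\perp$. The marginal $\hat\rho$ of $\hat\varphi$ therefore has the
law of $XX^\dagger/\|X\|_2^2$, where $G$ is a standard $k\times k$ matrix and
\[
 X=\alpha\sqrt\rho+G,\qquad\alpha=\sqrt\chi-\tr(\sqrt\rho\,G).
\]

Except with probability $O(1/k)$, we have $\alpha=\sqrt N+O(\sqrt k)$,
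$\|G\|=O(\sqrt k)$ and $\|X\|_2^2=N+O(\sqrt{Nk}+k^2)$. Expand
\[
 k\hat\rho=\frac{|\alpha|^2(I+\Delta)
 +\sqrt k\,\big(\alpha\sqrt{I+\Delta}\,G^\dagger+\bar\alpha\,G\sqrt{I+\Delta}\big)
 +kGG^\dagger}{\|X\|_2^2}.
\]
Set $Y:=\sqrt N(k\hat\rho-I)/(\sqrt2\,k)$ and $W:=(G+G^\dagger)/\sqrt{2k}$. The first
term, together with $-I$, contributes
$\sqrt N\Delta/(\sqrt2k)+O(k^{-1/2}+k/\sqrt N)$ to $Y$. The second contributes
$W+O(\|\Delta\|+k/\sqrt N)$. The third contributes $O(k/\sqrt N)$. \qed

\begin{thebibliography}{99}\small
\bibitem{Araki} H.~Araki. On an inequality of Lieb and Thirring.
\emph{Lett. Math. Phys.} 19, 1990.
\bibitem{BOW} C.~B\u adescu, R.~O'Donnell, J.~Wright. Quantum state certification.
STOC 2019.
\bibitem{BCL} K.~Ball, E.~Carlen, E.~Lieb. Sharp uniform convexity and smoothness
inequalities for trace norms. \emph{Invent. Math.} 115, 1994.
\bibitem{Bei} S.~Beigi. Sandwiched R\'enyi divergence satisfies data processing
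inequality. \emph{J. Math. Phys.} 54, 2013.
\bibitem{BI} C.~Butucea, Yu.~Ingster. Detection of a sparse submatrix of a
high-dimensional noisy matrix. \emph{Bernoulli} 19, 2013.
\bibitem{CO} K.~Chen, A.~Oufkir. Quantum channel tomography: optimal bounds in the
near-boundary regime. arXiv:2611.03639.
\bibitem{CWZ} K.~Chen, Q.~Wang, Z.~Zhang. Strict hierarchy for quantum channel
certification to unitary. arXiv:2604.26900.
\bibitem{DW} S.~Das, M.~Wilde. Quantum reading capacity: general definition and
bounds. \emph{IEEE Trans. Inf. Theory} 65, 2019.
\bibitem{DGPP} I.~Diakonikolas, T.~Gouleakis, J.~Peebles, E.~Price. Optimal
identity testing with high probability. arXiv:1708.02728.
\bibitem{FFGO} O.~Fawzi, N.~Flammarion, A.~Garivier, A.~Oufkir. Quantum channel
certification with incoherent strategies. arXiv:2303.01188.
\bibitem{FL} R.~Frank, E.~Lieb. Monotonicity of a relative R\'enyi entropy.
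\emph{J. Math. Phys.} 54, 2013.
\bibitem{GJD} H.~Ghosh, A.~Jackson, A.~Datta. Lower bounds for testing the
completely depolarizing channel. arXiv:2611.20366.
\bibitem{GP} S.~Gupta, E.~Price. Sharp constants in uniformity testing via the
Huber statistic. arXiv:2206.10722.
\bibitem{HLM} A.~Harrow, C.~Lin, A.~Montanaro. Sequential measurements,
disturbance and property testing. SODA 2017.
\bibitem{HCN} J.~Haupt, R.~Castro, R.~Nowak. Distilled sensing: adaptive sampling
for sparse detection and estimation. \emph{IEEE Trans. Inf. Theory} 57, 2011.
\bibitem{Hay} M.~Hayashi. Asymptotic estimation theory for a finite-dimensional
pure state model. \emph{J. Phys. A} 31, 1998.
\bibitem{Kerov} S.~Kerov. Transition probabilities for continual Young diagrams
and the Markov moment problem. \emph{Funct. Anal. Appl.} 27, 1993.
\bibitem{Keyl} M.~Keyl. Quantum state estimation and large deviations.
\emph{Rev. Math. Phys.} 18, 2006.
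\bibitem{MP} M.~Marcus, G.~Pisier. \emph{Random Fourier Series with Applications
to Harmonic Analysis}. Princeton, 1981.
\bibitem{OW15} R.~O'Donnell, J.~Wright. Quantum spectrum testing. STOC 2015.
\bibitem{OW16} R.~O'Donnell, J.~Wright. Efficient quantum tomography.
arXiv:1508.01907.
\bibitem{OW17} R.~O'Donnell, J.~Wright. Efficient quantum tomography II.
arXiv:1612.00034.
\bibitem{OV} A.~Okounkov, A.~Vershik. A new approach to representation theory of
symmetric groups. \emph{Selecta Math.} 2, 1996.
\bibitem{PSTW} A.~Pelecanos, J.~Spilecki, E.~Tang, J.~Wright. Mixed state
tomography reduces to pure state tomography. arXiv:2511.15806.
\bibitem{RASDG} G.~Rosenthal, H.~Aaronson, S.~Subramanian, A.~Datta, T.~Gur.
Quantum channel testing in average-case distance. arXiv:2409.12566.
\bibitem{Senge} S.~Senge. LAIF: Autoresearch for the rest of us, \S10.30.61.
arXiv:2612.01141.
\bibitem{SER} M.~Simchowitz, A.~El~Alaoui, B.~Recht. Tight query complexity lower
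bounds for PCA via finite sample deformed Wigner law. STOC 2018.
\bibitem{TWZ} E.~Tang, J.~Wright, M.~Zhandry. Conjugate queries can help.
arXiv:2510.07622.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge, 2018.
\end{thebibliography}

\end{document}
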